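\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ml}{\underline{M}}
\newcommand{\Mh}{\overline{M}}
\begin{document}

\title{Prescribed Performance Control of Vehicular Platoons without Velocity Measurements under One-Sided Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns platoons with unknown masses, unknown continuous velocity-dependent forces, unknown bounded disturbances and unconstrained inputs, behind a leader of bounded velocity. Verginis \emph{et al.} proved that initially admissible gaps can be kept in prescribed envelopes if each vehicle measures its adjacent gaps and its own velocity. We show that any set of vehicles may dispense with the velocity measurement, even when the inputs act through unknown stable minimum-phase linear actuators of known relative degree and positive gain. Under the predecessor-following architecture, the forces on these vehicles need only satisfy a one-sided Nagumo condition. This condition is sharp: for a nondecreasing growth bound that violates it, no locally bounded controller succeeds, even a centralized one. For the symmetric bidirectional protocol we assume one-sided linear growth. Both conditions admit every continuous drag law. Finally, for ideal actuators, identical sensing, uniform data and moderately asymmetric envelopes, we bound the velocities linearly in the number of vehicles, which is the optimal order. Without velocity measurements, this last bound also requires that drag prevail at high speed.
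\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{utomated} platoons must keep short gaps without collisions, although the masses of the vehicles, the forces acting on them and the motion of the leader are poorly known. When only on-board sensors are used, errors may grow along the string \cite{Swaroop,Seiler}. This concerns both the predecessor-following (PF) architecture, in which a vehicle senses the gap in front of it, and the bidirectional (BD) architecture, in which it also senses the gap behind.

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos \cite{VBDK} treated both architectures by prescribed performance control \cite{BR08,BR14}, a method related to funnel control \cite{IRS}. Their Theorem~1 states that a model-free protocol keeps every spacing error in a preassigned envelope, with bounded signals. Berger and Besselink \cite{BB} later obtained a fixed safety corridor and bounds independent of the platoon length, using a time-headway term and a condition on the masses. Trakas, Bechlioulis and Berger \cite{TBB} incorporated input constraints by relaxing the envelope during saturation. All three designs feed back the velocity of the vehicle, and the last two also use the relative velocity.

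For a single plant, there are several ways of avoiding derivatives of the output. High-gain observers \cite{CK,DBR} need a parameter that is sufficiently large for the plant at hand. Filters with backstepping \cite{IRT} and funnel pre-compensators \cite{BRe,Lanza} avoid such tuning. Euler--Lagrange systems have recently been treated by an artificial delay \cite{PJ} and by a prescribed performance differentiator \cite{Gk}. Closest to our work is the controller of Dennst\"adt, Schaa and Berger \cite{DSB}, extended to higher relative degree in \cite{SB}, which replaces the missing derivative by a filtered copy of the input. We adopt this idea. However, the theorem of \cite{DSB}, like those of \cite{IRT,Lanza}, requires the nonlinear terms to be bounded whenever the output is, and so it excludes quadratic aerodynamic drag. It also does not cover the coupling of decentralized controllers in the BD architecture. Some growth restriction is unavoidable, by the counterexamples of Mazenc, Praly and Dayawansa \cite{MPD}.

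A second issue is the dependence on the number $N$ of vehicles. If all gaps must shrink at a common rate, the last vehicle needs a velocity of order $N$, an effect identified in \cite{JFBD}. The velocity bound that follows from the proof in \cite{VBDK} is at least exponential in $N$.

In this work, we extend Theorem~1 of \cite{VBDK} to platoons in which an arbitrary set of vehicles has no velocity sensor, and every vehicle may have unknown stable minimum-phase actuator dynamics of known relative degree and positive gain (Theorem~\ref{th:main}). The result holds for all positive control gains and all initial velocities. Vehicles that measure their velocity are subject to no growth condition, so the theorem of \cite{VBDK} is a special case. The other vehicles must satisfy a one-sided Nagumo condition (PF) or a one-sided linear bound (BD), neither of which enters the design. We then show that the Nagumo condition is the exact limit for locally bounded controllers (Theorem~\ref{th:nec}). Lastly, under the uniformity conditions of Assumption~A3, we prove velocity bounds of the optimal order $N$ in both architectures, for the original protocol as well as for its velocity-free version (Theorem~\ref{th:scale}). The study is analytical and reports no simulations or experiments.

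\section{Problem Statement}

Consider $N$ vehicles governed by
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot p_i&=v_i, & m_i\dot v_i&=f_i(v_i)+F_i+w_i(t),\\
\dot\eta_i&=\mathsf A_i\eta_i+\mathsf B_iu_i, & F_i&=\mathsf C_i\eta_i+\mathsf D_iu_i,
\end{aligned}
\end{equation}
for $i=1,\dots,N$. Here $p_i$ is the position, $v_i$ the velocity, $u_i$ the scalar input, and $F_i$ the force delivered by an actuator with state $\eta_i$. The mass $m_i>0$, the continuous function $f_i$, the bounded measurable disturbance $w_i$ and the actuator matrices are unknown. The leader has position $p_0$ and an unknown bounded measurable velocity $v_0$. An actuator is called \emph{ideal} if it has no state and $F_i=u_i$, as in \cite{VBDK}.

The desired gaps $\Delta_{i-1,i}$ lie strictly between a collision distance $\Delta_{\mathsf{col}}$ and a sensing range $\Delta_{\mathsf{con}}$. The spacing errors are $e_i=p_{i-1}-p_i-\Delta_{i-1,i}$. Vehicle $i$ measures $e_i$ and, in the BD architecture with $i<N$, also $e_{i+1}$. For the vehicles in an arbitrary set $\G\subseteq\{1,\dots,N\}$, these gaps are the only measurements. A vehicle $i\notin\G$ measures $v_i$ as well. There is no communication.

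\textbf{Assumption A1.} For every $i$, the initial gap $p_{i-1}(0)-p_i(0)$ belongs to $(\Delta_{\mathsf{col}},\Delta_{\mathsf{con}})$.

\textbf{Assumption A2.} The polynomials
\begin{align*}
\alpha_i(s)&=\det(sI-\mathsf A_i),\\
\beta_i(s)&=\alpha_i(s)\left(\mathsf C_i(sI-\mathsf A_i)^{-1}\mathsf B_i+\mathsf D_i\right)
\end{align*}
have no zeros with $\operatorname{Re}s\ge0$. The leading coefficient $b_i$ of $\beta_i$ is positive, and vehicle $i$ knows $n_i=\deg\alpha_i-\deg\beta_i$.

An ideal actuator has $\alpha_i=\beta_i=1$ and $n_i=0$. A first-order engine lag with unknown time constant has $n_i=1$.

Let $S$ be the $N\times N$ matrix with $1$ on the diagonal, $-1$ on the first subdiagonal and $0$ elsewhere, and let $\mathbf 1=[1,\dots,1]^T$. The errors relative to the leader, $P=S^{-1}e$, satisfy
\begin{equation}\label{eq:P}
\dot P=v_0\mathbf 1-v,\qquad v=[v_1,\dots,v_N]^T .
\end{equation}
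We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The next lemma provides a multidimensional dead zone for the BD analysis. It uses the projection known from total variation denoising \cite{Chambolle}; see \cite{Meshulam} for a related boundedness principle.

\begin{lemma}\label{lem:dead}
Let $\Lambda$ be diagonal and positive definite, and let $D>0$. There is a map $y\mapsto z(y)$ on $\mathbb R^N$ such that $z-y$ is bounded, $E(y)=\frac12z^T\Lambda z$ is continuously differentiable with gradient $\Lambda z$, and
\begin{equation}\label{eq:dead}
(Sz)_j\left((Sy)_j-\delta\right)\ge0
\end{equation}
for all $y$, all $j$ and all $|\delta|\le D$.
\end{lemma}

\emph{Proof:} The matrix $Q=S\Lambda^{-1}S^T$ has nonpositive off-diagonal entries. All entries of $Q^{-1}=S^{-T}\Lambda S^{-1}$ are positive, because $S^{-1}$ is the lower triangular matrix of ones. Hence $c=DQ^{-1}\mathbf 1$ has positive entries. Let $\Lambda^{-1}S^T\sigma$ be the projection of $y$, for the inner product defined by $\Lambda$, onto the compact convex set
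\[
\{\Lambda^{-1}S^T\sigma':\ |\sigma'_j|\le c_j,\ j=1,\dots,N\},
\]
and put $z=y-\Lambda^{-1}S^T\sigma$. Then $z-y$ is bounded. Also, $E$ is half the squared distance to a closed convex set, which gives the statement on its gradient.

The projection inequality reads $(Sz)^T(\sigma'-\sigma)\le0$ for all admissible $\sigma'$. Thus $(Sz)_j>0$ forces $\sigma_j=c_j$, and then
\[
(Sy)_j=(Sz)_j+(Q\sigma)_j>(Qc)_j=D.
\]
Likewise, $(Sz)_j<0$ implies $(Sy)_j<-D$. \hfill$\blacksquare$

\section{Main Results}

\subsection{Sufficient Conditions}

A \emph{performance function} is a positive $C^1$ function $\rho$ on $[0,\infty)$ such that $\rho$, $1/\rho$ and $\dot\rho$ are bounded. Following \cite{VBDK}, set $\Ml_i=\Delta_{i-1,i}-\Delta_{\mathsf{col}}$ and $\Mh_i=\Delta_{\mathsf{con}}-\Delta_{i-1,i}$. The objective is
\begin{equation}\label{eq:pp}
-\Ml_i\rho_i(t)<e_i(t)<\Mh_i\rho_i(t),\qquad t\ge0,
\end{equation}
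for given performance functions with $\rho_i\le\rho_i(0)=1$. These include the exponential envelopes of \cite{VBDK}. Inequality \eqref{eq:pp} holds at $t=0$ by A1, and it keeps all gaps in $(\Delta_{\mathsf{col}},\Delta_{\mathsf{con}})$.

The vehicles in $\G$ will be subject to one of two conditions. Call $\psi:[0,\infty)\to(0,\infty)$ a \emph{growth bound} if it is continuous and nondecreasing. The first condition is a one-sided form of the one introduced by Nagumo for boundary value problems \cite{Nagumo}: for some growth bound $\psi$,
\begin{gather}
\sgn(v)f_i(v)\le\psi(|v|)\quad\text{for all }v\in\mathbb R,\label{eq:growth}\\
\int_0^\infty\frac{s\,ds}{\psi(s)}=\infty.\label{eq:nagumo}
\end{gather}
For example, $\psi(s)=c(1+s^2)\ln(2+s)$ is allowed. The second condition is that, for some $c>0$,
\begin{equation}\label{eq:linear}
vf_i(v)\le c(1+v^2)\quad\text{for all }v\in\mathbb R.
\end{equation}
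Neither condition limits forces that oppose the motion. In particular, both hold for every continuous drag law, i.e., whenever $vf_i(v)\le0$.

\subsection{Control Design}

Fix arbitrary gains $k_p,k_v,\lambda>0$.

\noindent\textbf{Kinematic Controller:}

\textit{Step I-a.} For $\xi\in(-\Ml_i,\Mh_i)$, define
\[
\varepsilon_i(\xi)=\ln\frac{1+\xi/\Ml_i}{1-\xi/\Mh_i},\qquad T_i(\xi)=\varepsilon_i'(\xi)\varepsilon_i(\xi).
\]

\textit{Step I-b.} Compute
\begin{equation}\label{eq:Psi}
\xi_i=\frac{e_i}{\rho_i},\qquad \Psi_i=\frac{k_p}{\rho_i}T_i(\xi_i),
\end{equation}
and put $\Psi_{N+1}=0$. Note that $\Psi_i$ has the sign of $\xi_i$.

\textit{Step I-c.} Form the reference signal $v_{d_i}$.

A. Predecessor-following architecture:
\begin{equation}\label{eq:PF}
v_{d_i}=\Psi_i+\gamma_i\kappa_i\xi_i .
\end{equation}
Take $\gamma_i=0$ for $i\notin\G$ and $\gamma_i=1$ for $i\in\G$. If the actuator is ideal, $\gamma_i=0$ is allowed for $i\in\G$ too. The state $\kappa_i$ is present only when $\gamma_i=1$, and it is generated by the peak detector
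\begin{equation}\label{eq:peak}
\dot\kappa_i=\frac{(|\Psi_i|-\kappa_i)_+}{1-(|\Psi_i|-\kappa_i)_+},\qquad\kappa_i(0)=|\Psi_i(0)|.
\end{equation}

B. Bidirectional architecture:
\begin{equation}\label{eq:BD}
v_{d_i}=\Psi_i-\Psi_{i+1},\quad\text{i.e.,}\quad v_d=S^T\Psi .
\end{equation}

\noindent\textbf{Dynamic Controller:}

\textit{Step II-a.} From any initial state, run the input filter
\begin{equation}\label{eq:filter}
\dot q_{i,k}=-\lambda q_{i,k}+q_{i,k+1},\qquad k=0,\dots,n_i,
\end{equation}
where $q_{i,n_i+1}=u_i$. Set $\hat v_i=q_{i,0}$ for $i\in\G$ and $\hat v_i=v_i$ for $i\notin\G$. In the latter case, $q_{i,0}$ is used only in the analysis.

\textit{Step II-b.} Let $T_v(\xi)=\frac{2}{1-\xi^2}\ln\frac{1+\xi}{1-\xi}$ and $x_{i,0}=\hat v_i-v_{d_i}$. Define recursively
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta_{i,k}&=-\frac{k_v}{\rho_{i,k}}T_v\Big(\frac{x_{i,k}}{\rho_{i,k}}\Big),&&0\le k\le n_i,\\
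x_{i,k+1}&=q_{i,k+1}-\theta_{i,k},&&0\le k<n_i,
\end{aligned}
\end{equation}
with performance functions satisfying $\rho_{i,k}(0)>|x_{i,k}(0)|$.

\textit{Step II-c.} Apply
\begin{equation}\label{eq:u}
u_i=\theta_{i,n_i}.
\end{equation}

\begin{remark}
(Relation to Earlier Designs) For ideal actuators and $\G=\emptyset$, this is the protocol of \cite{VBDK}. For ideal actuators and general $\G$, the only change needed is to replace $v_i$ by the state of $\dot q_{i,0}=-\lambda q_{i,0}+u_i$. The filter follows \cite{IRT,DSB,SB}, and the recursion \eqref{eq:theta} follows \cite{BR14}.
\end{remark}

\begin{remark}
(Control Philosophy) The filter state need not approximate the velocity. For $i\in\G$ and an ideal actuator, the force is $\dot q_{i,0}+\lambda q_{i,0}$, while $q_{i,0}-v_{d_i}$ is bounded by construction. After a bounded shift of its velocity, the vehicle is therefore driven by $\dot v_{d_i}$, which acts as a damper on the adjacent gaps. Actuator dynamics add a force that depends on the past of $v_{d_i}$. The peak detector makes the damping large enough to dominate this force.
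\end{remark}

\subsection{Stability Analysis}

\begin{theorem}\label{th:main}
Consider the platoon \eqref{eq:plant} under Assumptions A1 and A2, with the protocol \eqref{eq:Psi}--\eqref{eq:u} and any set $\G$. Suppose that every $f_i$ with $i\in\G$ satisfies
\begin{itemize}
\item[(a)] conditions \eqref{eq:growth} and \eqref{eq:nagumo}, if the PF law \eqref{eq:PF} is used;
\item[(b)] condition \eqref{eq:linear}, if the BD law \eqref{eq:BD} is used.
\end{itemize}
Then, for all initial velocities and actuator states, a solution exists, and every maximal solution is defined on $[0,\infty)$ and satisfies \eqref{eq:pp} for all $i$. Each $\xi_i$ stays in a compact subset of $(-\Ml_i,\Mh_i)$, and all velocities, inputs, actuator states and controller signals are bounded.
\end{theorem}

We first prove three lemmas. They refer to a solution on an interval $[0,\tau)$ on which the protocol is defined. The letter $C$ denotes positive constants that may change from line to line. In this section they may depend on the platoon, the design and the initial state, but not on time. We write $O(g)$ for a term of norm at most $Cg$. Differential relations hold almost everywhere.

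\begin{lemma}\label{lem:barrier}
Let $\rho$ be a performance function, let $|x|<\rho$, and put $\xi=x/\rho$ and $\theta=-k_vT_v(\xi)/\rho$. If $\dot x=b\theta+g$ with a constant $b>0$ and $|g|\le\bar g$, then
\[
|T_v(\xi)|\le\max\Big\{|T_v(\xi(0))|,\ \frac{(\bar g+\sup|\dot\rho|)\sup\rho}{bk_v}\Big\}.
\]
\end{lemma}

\emph{Proof:} We have $\rho\dot\xi=-bk_vT_v(\xi)/\rho+g-\dot\rho\xi$, and $T_v$ is odd and increasing. Hence $|\xi|$ decreases wherever the stated bound is exceeded. \hfill$\blacksquare$

\begin{lemma}\label{lem:damper}
There are functions $a_i,d_i$ of time such that
\begin{gather}
\dot\Psi_i=a_i(\dot e_i+d_i)+O(|\dot e_i|),\label{eq:damper}\\
|d_i|\le C,\qquad C^{-1}(1+|\Psi_i|)\le a_i\le C(1+\Psi_i^2).\nonumber
\end{gather}
The constants depend only on $k_p,\rho_i,\Ml_i,\Mh_i$. If $\frac1{20}\le\Mh_i/\Ml_i\le20$, the last term of \eqref{eq:damper} may be omitted.
\end{lemma}

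\emph{Proof:} Drop the index. Differentiation gives
\begin{equation}\label{eq:Tprime}
T'=\varepsilon'\Big(\frac{1-\varepsilon}{\Ml+\xi}+\frac{1+\varepsilon}{\Mh-\xi}\Big).
\end{equation}
At both ends of $(-\Ml,\Mh)$ we therefore have $|T|\to\infty$, $T'/|T|\to\infty$ and $T'/T^2\to0$. Choose $c_0\ge0$ with $T'+c_0>0$ throughout the interval. Then $1+|T|+|T'|\le C(T'+c_0)$ and $T'+c_0\le C(1+T^2)$. With
\[
a=\frac{k_p(T'+c_0)}{\rho^2},\qquad d=-\dot\rho\,\frac{\xi T'+T}{T'+c_0},
\]
we obtain $\dot\Psi=a(\dot e+d)-k_pc_0\dot e/\rho^2$ and the stated bounds.

By \eqref{eq:Tprime}, $T'$ has the sign of $1-\varepsilon+(1+\varepsilon)\exp(\varepsilon)\Ml/\Mh$. This is positive for $|\varepsilon|\le1$. Under the ratio condition it is also positive for $|\varepsilon|>1$, since
\[
\max_{s\ge1}\frac{s-1}{s+1}\exp(-s)=(2-\sqrt3)\exp(-\sqrt3)<\frac1{20}.
\]
In that case we take $c_0=0$. \hfill$\blacksquare$

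\begin{lemma}\label{lem:filter}
Let $J_i(t)=1+\sup_I\int_I(|v_i|+|f_i(v_i)|)$, where $I$ ranges over the subintervals of $[0,t]$ of length at most one. Then
\begin{align}
|F_i-b_i\dot q_{i,0}|&\le C\big(1+\max_{[0,t]}|q_{i,0}|\big),\label{eq:F1}\\
|q_{i,0}|&\le C(J_i+|v_i|).\label{eq:F2}
\end{align}
Moreover, for a constant $\nu_i$ and a locally absolutely continuous function $h_i$,
\begin{gather}
F_i=b_i\dot q_{i,0}+\nu_iv_i+h_i,\label{eq:F3}\\
|h_i|\le CJ_i,\qquad|\dot h_i|\le C(J_i+|v_i|+|f_i(v_i)|).\label{eq:F4}
\end{gather}
\end{lemma}

\emph{Proof:} Drop the index $i$ and write $\partial=d/dt$. The polynomial $\chi(s)=\beta(s)(s+\lambda)^{n+1}$ is Hurwitz, of degree $\deg\alpha+1$, with leading coefficient $b$. By \eqref{eq:plant} and \eqref{eq:filter}, in the sense of distributions,
\begin{equation}\label{eq:io}
\alpha(\partial)F=\beta(\partial)u=\chi(\partial)q_0.
\end{equation}
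Thus, up to a decaying free response, $F-b\dot q_0$ is the response to $q_0$ of the proper stable transfer function $(\chi-bs\alpha)/\alpha$. This proves \eqref{eq:F1}.

Next, put $\phi=f(v)+w$ and insert $F=m\dot v-\phi$ in \eqref{eq:io}. Solving for $q_0$ gives
\[
q_0=\frac mb\,v+\ell_1*v+\ell_2*\phi+\ell_0 .
\]
Here $\ell_1$ and $\ell_2$ are the impulse responses of the strictly proper functions $ms\alpha/\chi-m/b$ and $-\alpha/\chi$, and $\chi(\partial)\ell_0=0$. All three decay exponentially together with their derivatives, and $\ell_2(0)=-1/b$. Splitting $[0,t]$ into intervals of length at most one shows that the convolution of such a kernel with $v$ or $\phi$ is $O(J)$. This proves \eqref{eq:F2}. Differentiating the last display yields \eqref{eq:F3}, with
\[
\nu=-b\ell_1(0),\qquad h=-b(\dot\ell_1*v+\dot\ell_2*\phi+\dot\ell_0).
\]
The same convolution bound, applied to $h$ and $\dot h$, gives \eqref{eq:F4}. \hfill$\blacksquare$

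\emph{Proof of Theorem~\ref{th:main}:} As in \cite{VBDK}, the argument has three phases: local existence, bounds on the maximal interval, and continuation. The main work is to bound $v$ and $\Psi$ in Phase~II.

\textit{Phase I.} The closed loop is a differential equation for $(e,v,\eta,q,\kappa)$ on the relatively open set of times and states where
\[
-\Ml_i<\xi_i<\Mh_i,\quad|x_{i,k}|<\rho_{i,k},\quad|\Psi_i|-\kappa_i<1,
\]
the last inequality being imposed only if $\kappa_i$ is present. This set contains the initial point. The right-hand side is measurable in time, continuous in the state and bounded on compact subsets. By Carath\'eodory's theorem \cite[\S10]{Walter}, a solution exists and extends to a maximal one. If the interval $[0,\tau)$ of a maximal solution is bounded, its graph lies in no compact subset of the domain. Fix any maximal solution. The signals $e_i$, $\xi_i$ and $x_{i,k}$ are bounded on $[0,\tau)$ by the definition of the domain.

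\textit{Phase II-Kinematics (PF).} We show that $v_i$ and $\Psi_i$ are bounded if $v_{i-1}$ is. Induction from the leader then covers all vehicles. We drop the index $i$.

If $i\notin\G$, then $v=\Psi+O(1)$, so $\rho\dot\xi=-\Psi+O(1)$. Near either end of $(-\Ml,\Mh)$, the derivative $\dot\xi$ thus points inward. Hence $\xi$ stays in a compact subinterval, and $\Psi$ and $v$ are bounded.

Let $i\in\G$ and put $K(t)=\max_{[0,t]}|\Psi|$. If $\gamma=1$, then $\kappa$ is nondecreasing, exceeds $|\Psi|-1$, and grows only while $\kappa<|\Psi|$. Hence $K-1\le\kappa\le K$. For either value of $\gamma$, the signal $\tilde v_d=\Psi+\gamma K\xi$ therefore satisfies $q_0=\tilde v_d+O(1)$. Define
\[
y=v-\frac bm(q_0-\tilde v_d)=v+O(1).
\]
Then
\begin{equation}\label{eq:y1}
m\dot y=b\dot{\tilde v}_d+(F-b\dot q_0)+f(v)+w.
\end{equation}
We claim that, for some function $\tilde a>0$,
\begin{equation}\label{eq:y2}
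m\dot y=b\tilde a\,\big(\dot e+O(1)\big)+f(v)+O(1+|v|).
\end{equation}

If $\gamma=0$, the actuator is ideal, and $F-b\dot q_0=\lambda q_0=O(1+|\Psi|)=O(a)$. Since $\dot e=v_{i-1}-v$, Lemma~\ref{lem:damper} gives \eqref{eq:y2} with $\tilde a=a$.

Let $\gamma=1$. The function $K$ is locally Lipschitz. At almost every time, either $\dot K=0$, or $K=|\Psi|$ and $\dot K=\frac{d}{dt}|\Psi|$. As $\Psi$ and $\xi$ have the same sign, $\dot K\xi=\vartheta\dot\Psi$ with $\vartheta\in\{0,|\xi|\}$. Consequently,
\begin{align*}
\dot{\tilde v}_d&=(1+\vartheta)\dot\Psi+\frac K\rho(\dot e-\dot\rho\xi)\\
&=\tilde a\big(\dot e+O(1)\big)+O(|\dot e|),
\end{align*}
where $\tilde a=(1+\vartheta)a+K/\rho\ge(1+K)/C$. By \eqref{eq:F1}, $F-b\dot q_0=O(1+K)=O(\tilde a)$. Thus \eqref{eq:y2} follows from \eqref{eq:y1} in this case too.

Let $\zeta=y+\sup|y-v|$, so that $v\le\zeta\le v+C$ and $\dot e=-\zeta+O(1)$. Choose $\zeta_0>\max\{1,\zeta(0)\}$ so large that, wherever $\zeta\ge\zeta_0$, we have $v>0$, $\dot e\le-\zeta/2$, and the first term on the right of \eqref{eq:y2} is nonpositive. At such times, \eqref{eq:growth} and the monotonicity of $\psi$ give $\dot\zeta\le C(\psi(\zeta)+\zeta)$. Hence
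\[
\frac{d}{dt}\int_{\zeta_0}^{\zeta}\frac{s\,ds}{\psi(s)+s}\le C\zeta\le-2C\dot e .
\]
If $\zeta(t)>\zeta_0$, integration from the last time before $t$ at which $\zeta=\zeta_0$ yields
\begin{equation}\label{eq:nagbound}
\int_{\zeta_0}^{\zeta(t)}\frac{s\,ds}{\psi(s)+s}\le2C(\Delta_{\mathsf{con}}-\Delta_{\mathsf{col}}).
\end{equation}
The integral over $[\zeta_0,\infty)$ diverges. Indeed, if $\psi(s)\ge s$ for all large $s$, this follows from \eqref{eq:nagumo}. Otherwise there are arbitrarily large $s_*$ with $\psi(s_*)<s_*$, and the integrand is at least $1/4$ on $[s_*/2,s_*]$. So \eqref{eq:nagbound} bounds $v$ from above. The same argument for $-y$, $-v$ and $-e$ bounds it from below.

Now \eqref{eq:F2} shows that $q_0$ is bounded, and hence so is $\Psi+\gamma\kappa\xi$. The two summands cannot have opposite signs, so $\Psi$ is bounded.

\textit{Phase II-Kinematics (BD).} For $i\in\G$, put
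\[
\mu_i=m_i/b_i,\qquad\bar f_i=f_i(v_i)/b_i,\qquad\bar h_i=h_i/b_i .
\]
For $i\notin\G$, put $\mu_i=1$ and $\bar f_i=\bar h_i=0$. Let $\Lambda=\operatorname{diag}(\mu_i)$ and
\begin{equation}\label{eq:ydef}
y_i=v_i-x_{i,0}/\mu_i=v_i+O(1).
\end{equation}
Using \eqref{eq:F3} for $i\in\G$, and $y_i=v_{d_i}$ for $i\notin\G$, we obtain
\begin{equation}\label{eq:yBD}
\Lambda\dot y=S^T\dot\Psi+\bar f+\bar h+O(1+|v|).
\end{equation}
Fix $t^*<\tau$ and define
\[
R=1+\max_{[0,t^*]}|v|+\sup_I\int_I|\bar f|,
\]
where $I$ ranges over the subintervals of $[0,t^*]$ of length at most one. We shall bound $R$ independently of $t^*$. None of the constants below depends on $t^*$. We have $J_i(t^*)\le CR$ for $i\in\G$, and $S^T\Psi=\hat v+O(1)$. Thus Lemma~\ref{lem:filter} gives, on $[0,t^*]$,
\begin{equation}\label{eq:apriori}
|\Psi|\le CR,\qquad|\bar h|\le CR,\qquad\int_I|\dot{\bar h}|\le CR .
\end{equation}

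The first estimate is of virial type. Since $P$ is bounded and $SP=e$, equations \eqref{eq:P} and \eqref{eq:yBD} imply
\[
\frac d{dt}(P^T\Lambda y)=-v^T\Lambda v+e^T\dot\Psi+O(1+|v|+|\bar f|+|\bar h|).
\]
Because $T_i=\varepsilon_i\varepsilon_i'$, we also have
\[
e_i\dot\Psi_i=k_p\frac d{dt}\Big(\xi_iT_i-\frac{\varepsilon_i^2}2\Big)-\dot\rho_i\xi_i\Psi_i .
\]
Furthermore, $\varepsilon_i^2\le C(1+|T_i|)\le CR$, as $\varepsilon_i/\varepsilon_i'\to0$ at both ends of $(-\Ml_i,\Mh_i)$. Integration over $I$ therefore gives
\begin{equation}\label{eq:virial}
\int_I|v|^2\le CR .
\end{equation}

The second estimate is an energy inequality. By \eqref{eq:P}, $\dot e=-Sy+O(1)$. Lemma~\ref{lem:damper} then provides a constant $D>0$ such that
\[
\dot\Psi_j=-a_j\big((Sy)_j-\delta_j\big)+O(1+|v|),\qquad|\delta_j(t)|\le D.
\]
Take $z=z(y)$ and $E$ from Lemma~\ref{lem:dead}, so that $z=v+O(1)$. By \eqref{eq:dead}, $(Sz)^T\dot\Psi\le C(1+|v|^2)$, however large the $a_j$ are.

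Let $i\in\G$. If $|v_i|$ exceeds a fixed constant, then $z_i/v_i\in[\frac12,\frac32]$, and we apply \eqref{eq:linear} to the identity $v_i\bar f_i=2(v_i\bar f_i)_+-|v_i\bar f_i|$. Otherwise $\bar f_i$ is bounded by continuity. In both cases, and trivially for $i\notin\G$,
\[
z_i\bar f_i\le C(1+v_i^2)-\tfrac12|v_i\bar f_i|.
\]
Since $\dot E=z^T\Lambda\dot y$, equation \eqref{eq:yBD} yields
\begin{equation}\label{eq:Edot}
\dot E+\frac12\sum_i|v_i\bar f_i|\le C(1+|v|^2)+z^T\bar h .
\end{equation}
Let $0\le s\le t\le t^*$ with $t-s\le2$. Using $z=-\dot P+O(1)$, integration by parts and \eqref{eq:apriori}, we find
\[
\int_s^tz^T\bar h=-\big[P^T\bar h\big]_s^t+\int_s^tP^T\dot{\bar h}+O(R)=O(R).
\]
Together with \eqref{eq:virial} and \eqref{eq:Edot}, this gives
\[
E(t)+\frac12\int_s^t\sum_i|v_i\bar f_i|\le E(s)+CR .
\]
If $t\le2$, take $s=0$. Otherwise, use \eqref{eq:virial} to choose $s\in[t-2,t-1]$ with $E(s)\le CR$. As $|v|^2\le C(1+E)$, there is a constant $C_1$ such that, for every $I$,
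\begin{equation}\label{eq:key}
\max_{[0,t^*]}|v|^2\le C_1R,\qquad\int_I\sum_i|v_i\bar f_i|\le C_1R .
\end{equation}

Finally, by continuity of $f_i$ on $[-2C_1,2C_1]$, there is a constant $C_2$ with $|\bar f_i|\le C_2+|v_i\bar f_i|/(2C_1)$ for all $i$. Inserting \eqref{eq:key} in the definition of $R$, we arrive at
\[
R\le1+\sqrt{C_1R}+NC_2+R/2 .
\]
Hence $R$ is bounded independently of $t^*$. By \eqref{eq:apriori}, both $v$ and $\Psi$ are bounded on $[0,\tau)$.

\textit{Phase II-Dynamics.} In both architectures, $v$ and $\Psi$ are now bounded. Thus each $\xi_i$ stays in a compact subinterval, and $|\dot\Psi_i|\le C_3$ for some $C_3$. If $\kappa_i$ is present, \eqref{eq:peak} shows that $|\Psi_i|-\kappa_i$ cannot exceed $C_3/(1+C_3)<1$, so $\kappa_i$ and $\dot\kappa_i$ are bounded. Hence $\dot v_{d_i}$ is bounded. By Lemma~\ref{lem:filter}, so are $q_{i,0}$ and $h_i$.

Set $x_{i,n_i+1}=0$, so that $q_{i,k+1}=\theta_{i,k}+x_{i,k+1}$ for $0\le k\le n_i$. From \eqref{eq:filter} and \eqref{eq:F3},
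\[
\dot x_{i,0}=\begin{cases}\theta_{i,0}+O(1),&i\in\G,\\ (b_i/m_i)\theta_{i,0}+O(1),&i\notin\G.\end{cases}
\]
By Lemma~\ref{lem:barrier}, $x_{i,0}/\rho_{i,0}$ stays in a compact subset of $(-1,1)$. Therefore $\theta_{i,0}$, $\dot x_{i,0}$, $\dot\theta_{i,0}$ and $q_{i,1}$ are bounded. For $1\le k\le n_i$,
\[
\dot x_{i,k}=\theta_{i,k}+x_{i,k+1}-\lambda q_{i,k}-\dot\theta_{i,k-1},
\]
so the same argument applies to $k=1,\dots,n_i$ in turn. In particular, $u_i$ is bounded. Since $\mathsf A_i$ is Hurwitz, so is $\eta_i$.

\textit{Phase III.} If $\tau$ were finite, the bounds of Phase~II would place the graph of the solution in a compact subset of the domain, contrary to Phase~I. Thus $\tau=\infty$, and all the bounds hold for $t\ge0$. \hfill$\blacksquare$

\begin{remark}
(Bidirectional Feedback under the Nagumo Condition) We do not know whether \eqref{eq:linear} can be weakened to \eqref{eq:growth}--\eqref{eq:nagumo} for the symmetric law \eqref{eq:BD}. It can if the rear gap enters through a bounded term, as in $v_{d_i}=\Psi_i+\gamma_i\kappa_i\xi_i-\tanh\Psi_{i+1}$. Indeed, Phase~II-Kinematics (PF) uses the reference only through the boundedness of $\hat v_i-\Psi_i-\gamma_i\kappa_i\xi_i$, and the rest of the proof of (a) is unchanged.
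\end{remark}

\section{Optimality Results}

\subsection{Necessity of the Growth Condition}

Fix a vehicle $i$. Let $Y$ collect all spacing errors, all actuator states and all velocities except $v_i$. Consider a causal controller that computes $u=[u_1,\dots,u_N]^T$ from $Y$. It may be centralized and may depend on the vehicle models, but not on the disturbances. Call it \emph{locally bounded} if, for the given $Y(0)$, there are $\delta,\bar u>0$ such that
\[
|u(t)|\le\bar u\quad\text{whenever }t\le\delta\text{ and }\max_{[0,t]}|Y-Y(0)|\le\delta .
\]
This class contains every controller $\dot\omega=\Phi(t,\omega,Y)$, $u=U(t,\omega,Y)$ with $\Phi$ and $U$ bounded near the initial point. In particular, it contains our protocol when $i\in\G$. It excludes exact differentiation of the gaps. The next proof adapts the finite escape argument of \cite{MPD}.

\begin{theorem}\label{th:nec}
Let $\psi$ be a growth bound that violates \eqref{eq:nagumo}, and let $f_i(v)=\psi(v)$ for $v\ge1$. Suppose that the leader is at rest, $e(0)=v(0)=0$, $w_j=0$ for $j\ne i$, and $w_i$ is a constant $W$. Then, for every locally bounded controller and all sufficiently large $W$, the closed loop has no solution on $[0,\infty)$.
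\end{theorem}

\emph{Proof:} Suppose that such a solution exists. Let $t_1\le\delta$ be the largest time such that $|Y-Y(0)|\le\delta$ on $[0,t_1]$. On this interval, $u$, $\eta$ and the $v_j$ with $j\ne i$ are bounded independently of $W$. By \eqref{eq:plant}, $|F_i|\le C$ and $|\dot Y|\le C(1+|v_i|)$ there, with $C$ independent of $W$. For large $W$, it follows that $v_i\ge0$ and $m_i\dot v_i\ge\psi(v_i)+W/2$ on $[0,t_1]$. Therefore
\[
\int_0^{t_1}(1+v_i)\,dt\le m_i\int_0^\infty\frac{(1+s)\,ds}{\psi(s)+W/2}.
\]
The right-hand side tends to zero as $W\to\infty$, by dominated convergence. For large $W$ we thus have both $t_1<\delta$ and $|Y(t_1)-Y(0)|<\delta$. This contradicts the choice of $t_1$. \hfill$\blacksquare$

\begin{remark}
(Exact Threshold) The function $f_i(v)=\psi(|v|)\,v/\max\{1,|v|\}$ satisfies \eqref{eq:growth} and is covered by Theorem~\ref{th:nec}. Hence, under A1--A2 and for $\G\ne\emptyset$, locally bounded controllers can achieve \eqref{eq:pp} for all forces obeying \eqref{eq:growth} and all bounded disturbances \emph{if and only if} the growth bound satisfies \eqref{eq:nagumo}. For $\psi(s)=c(1+s^r)$, $r>0$, this means $r\le2$. When \eqref{eq:nagumo} holds, the PF protocol succeeds without knowing $\psi$.
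\end{remark}

\subsection{Scaling with the Number of Vehicles}

To compare platoons of different lengths, we need data that are uniform in $i$ and $N$.

\textbf{Assumption A3.} The actuators are ideal, all $\gamma_i$ are zero, and $\G$ is either empty or the whole platoon. All vehicles share the design data $k_p$, $k_v$, $\lambda$, $\Ml_i=\Ml$, $\Mh_i=\Mh$, $\rho_i=\rho_p$ and $\rho_{i,0}=\rho_v$, with $\frac1{20}\le\Mh/\Ml\le20$. The quantities
\[
m_i,\ \ 1/m_i,\ \ |v_0|,\ \ |w_i|,\ \ |v_i(0)|,\ \ |\Psi_i(0)|,\ \ |u_i(0)|
\]
are bounded by a constant $B\ge1$. If $\G\ne\emptyset$, there is also a constant $B'$ such that, for all $i$,
\begin{equation}\label{eq:coercive}
\sgn(v)f_i(v)\le-B-\lambda\sup\rho_v\quad\text{for }|v|\ge B'.
\end{equation}

The drag $-50v-25|v|v$ simulated in \cite{VBDK} satisfies \eqref{eq:coercive}. The ratios $\Mh/\Ml$ used there are $1$ and $3$.

\begin{theorem}\label{th:scale}
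Under Assumptions A1 and A3, there is a constant $C_*$, depending only on $B$, $B'$ and the design data, such that in both architectures
\[
|v_i(t)|\le C_*N,\qquad|u_i(t)|\le C_*N^3(N+f_N^*)^2
\]
for all $i$ and $t\ge0$, where $f_N^*=\max_j\max_{|v|\le C_*N}|f_j(v)|$. Conversely, suppose that $\rho_p$ is not constant. Then there are $c_*>0$ and initial data, obeying the bounds in A3 uniformly in $N$, such that every motion satisfying \eqref{eq:pp} behind a leader at rest has $\sup_t|v_N(t)|\ge c_*N$.
\end{theorem}

\emph{Proof:} Condition \eqref{eq:coercive} implies \eqref{eq:growth}--\eqref{eq:linear}, so Theorem~\ref{th:main} applies. In this proof, constants depend only on $B$, $B'$ and the design data.

\textit{Velocities.} Define $\mu_i$ and $y_i$ as in \eqref{eq:ydef}, and let $y_0=0$. If $\G=\emptyset$, put $g_i=\dot\Psi_i$ and $\phi_i=0$. Otherwise, put $g_i=\dot\Psi_i+\lambda\Psi_i$ and $\phi_i=f_i(v_i)+w_i+\lambda x_{i,0}$. Let $g_{N+1}=0$. From \eqref{eq:plant} and \eqref{eq:filter},
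\begin{equation}\label{eq:flux}
\mu_i\dot y_i=\begin{cases}g_i+\phi_i&\text{(PF)},\\ g_i-g_{i+1}+\phi_i&\text{(BD)}.\end{cases}
\end{equation}
By Lemma~\ref{lem:damper} and A3, there is a constant $D$ such that
\begin{equation}\label{eq:g}
g_i=a_i(y_{i-1}-y_i+\delta_i),\qquad|\delta_i(t)|\le D,
\end{equation}
$|y_i(0)|\le D$, and $y_i\phi_i\le0$ whenever $|y_i|\ge D$.

In the PF case, if $|y_{i-1}|\le(i-1)D$ at all times, then $|y_i|$ cannot increase while it exceeds $iD$. By induction, $|y_i|\le iD$.

In the BD case, we use a weighted form of weak majorization \cite{MOA}. For $\mathcal A\subseteq\{1,\dots,N\}$, let $\mu(\mathcal A)=\sum_{i\in\mathcal A}\mu_i$. Put $X=\sum_{i=1}^N\mu_i$, $H(s)=BDs(2X-s)$ and
\[
\Gamma(t)=\max_{\mathcal A}\Big(\sum_{i\in\mathcal A}\mu_iy_i(t)-H(\mu(\mathcal A))\Big).
\]
Since $H(s)\ge Ds$ on $[0,X]$, we have $\Gamma(0)=0$. At almost every time, $\dot\Gamma=\sum_{i\in\mathcal A}\mu_i\dot y_i$ for a maximizing set $\mathcal A$. Let $L=2BD(X-\mu(\mathcal A))\ge0$. Neither removing an index from $\mathcal A$ nor adding one increases the maximized expression. Hence
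\begin{align*}
y_i&\ge L+BD\mu_i\ge L+D,&&i\in\mathcal A,\\
y_j&\le L-BD\mu_j\le L,&&j\notin\mathcal A,\ j\ge1,
\end{align*}
and also $y_0\le L$.

Now sum \eqref{eq:flux} over $\mathcal A$. The terms $g_j$ cancel except at the boundary of $\mathcal A$. If $j\in\mathcal A$ and $j-1\notin\mathcal A$, the remaining term is $g_j$, which is nonpositive by \eqref{eq:g}. If $j-1\in\mathcal A$ and $j\notin\mathcal A$, it is $-g_j$, which is nonpositive too. Also, $\phi_i\le0$ for $i\in\mathcal A$. Thus $\dot\Gamma\le0$ and $\Gamma\le0$. Taking $\mathcal A=\{i\}$ gives $y_i\le2BDX\le2B^2DN$. The same argument applies to $-y$. In both architectures, therefore, $|v_i|\le C_4N$ for a constant $C_4$.

\textit{Inputs.} Let $f^*=\max_j\max_{|v|\le C_4N}|f_j(v)|$. The signal $\omega_i=q_{i,0}-m_iv_i$ satisfies
\[
\dot\omega_i=-\lambda\omega_i-\lambda m_iv_i-f_i(v_i)-w_i,
\]
and $|\omega_i(0)|\le C$ for $i\in\G$. Hence $|\hat v_i|\le C(N+f^*)$ for both choices of $\G$. By \eqref{eq:PF} or \eqref{eq:BD}, $|\Psi_i|\le CN(N+f^*)$. Lemma~\ref{lem:damper} then gives $|\dot v_{d_i}|\le CN^3(N+f^*)^2$. Moreover,
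\[
\dot x_{i,0}=\begin{cases}u_i-\lambda q_{i,0}-\dot v_{d_i},&i\in\G,\\ (u_i+f_i(v_i)+w_i)/m_i-\dot v_{d_i},&i\notin\G.\end{cases}
\]
Lemma~\ref{lem:barrier} and $|u_i(0)|\le B$ now yield $|u_i|\le C_5N^3(N+f^*)^2$. Take $C_*=\max\{C_4,C_5\}$.

\textit{Lower bound.} We use the displacement argument of \cite{JFBD}. Choose $t_1>0$ and $\sigma$ with $\rho_p(t_1)<\sigma<1$. Start from $e_i(0)=\sigma\Mh$ and $v_i(0)=q_{i,0}(0)=v_{d_i}(0)$. These data obey the bounds in A3 for some $B$ independent of $N$. If the leader is at rest and \eqref{eq:pp} holds, then
\[
\int_0^{t_1}v_N\,dt=\sum_{i=1}^N\big(e_i(0)-e_i(t_1)\big)\ge N\Mh\big(\sigma-\rho_p(t_1)\big).
\]
The claim follows with $c_*=\Mh(\sigma-\rho_p(t_1))/t_1$. \hfill$\blacksquare$

\begin{remark}
(String Stability and Control Effort) The lower bound is consistent with the length-independent bounds of \cite{BB,TBB}, since those works do not require all spacing errors to shrink at a common prescribed rate. For forces bounded by a common polynomial, Theorem~\ref{th:scale} bounds the inputs polynomially in $N$. We do not claim that the exponent is optimal, and hard input constraints are not addressed here.
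\end{remark}

\end{document}
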